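# Optimal resources in long chains of patches at arbitrary diffusion rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a fixed amount of resources should be distributed along a chain or ring of $N$ patches to maximize the equilibrium population of a logistic species, with no restriction on the diffusion rate. For every $N$, a maximizer places resources exactly at the strict local maxima of the population. For every fixed ratio $\rho$ of mean resource to diffusion rate, we give a formula for the maximal population with an error bounded in $N$. One or two patterns of equally spaced resources attain it up to such an error. Outside a bounded number of patches, every maximizer is built from blocks close to finitely many profiles, with lengths of order $\max\{1,\rho^{-3/4}\}$. The $\rho$-axis splits into infinitely many open intervals, separated by closed coexistence intervals that may reduce to points. On each open interval, every maximizer is equally spaced apart from boundedly many defects, and is exactly periodic on rings of compatible size. The proofs combine a majorization inequality with Puiseux expansions of the complexified optimality system.

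**Keywords** Dispersal · Total population · Patchy environment · Periodic pattern · Puiseux series

**Mathematics Subject Classification** 39A12 · 49K21 · 92D25

## 1 Introduction

A population that disperses through an uneven habitat can exceed the total carrying capacity of that habitat. The size of the excess depends on where the resources lie. We ask which arrangements are best when dispersal is neither very slow nor very fast.

The equilibrium of the stepping stone model with logistic growth satisfies

$$u_i(m_i-u_i)+\delta\Delta u_i=0,\qquad \Delta u_i:=u_{i-1}+u_{i+1}-2u_i,\qquad 1\le i\le N. \tag{1.1}$$

The habitat is either a *chain* ($N\ge2$, $u_0=u_1$, $u_{N+1}=u_N$) or a *ring* ($N\ge3$, indices modulo $N$). The diffusion rate is $\delta>0$, and the resources obey

$$m_i\ge0,\qquad \sum_{i=1}^N m_i=m>0. \tag{1.2}$$

It is classical that (1.1) has a unique positive solution, which is continuous in the data and nondecreasing in each $m_i$ (Takeuchi 1989; Cantrell and Cosner 2003). A *maximizer* is a distribution satisfying (1.2) for which $U=\sum_i u_i$ is largest.

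Nagahara, Lou and Yanagida (2021) treated the chain in two limits. For large $\delta$, all resources go to an end patch. For small $\delta$, under a lower bound on the nonzero $m_i$, they go essentially to every third patch. Both results rest on expansions in $\delta$ at fixed $N$. Those authors solved the case $N=2$ for all $\delta$, and left general diffusion rates open in their Remark 2. Liang and Zhang (2021) studied a related model with identical migration between patches.

For the reaction-diffusion model with bounded resources, maximizers are of bang-bang type (Mazari et al. 2022) and fragment as $\delta\to0$ (Mazari and Ruiz-Balet 2021; Heo and Kim 2021). On an interval, the population is less than three times the total resource (Bai et al. 2016). The work closest to ours is that of Heo and Lee (2025). They decompose one-dimensional maximizers of bounded variation into monotone blocks, and identify the maximizer when resources are scarce. These results do not say whether optimal fragments form a regular pattern at a general diffusion rate.

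We address this question for (1.1) at every diffusion rate. First we cut a maximizer at its peaks and show that the pieces contain no resources in their interior. This is a lattice counterpart of the block decomposition of Heo and Lee, with majorization in place of their phase plane argument. Next we put a price on resources and repeat the best piece by reflection. This device is familiar from one-dimensional pattern formation (Müller 1993; Giuliani et al. 2006).

It remains to show that the best pieces are finite in number and, at all but isolated prices, have the same length. For this we continue the optimality system into the complex domain and read the length of a piece from its behaviour at a pole. Proving finiteness by excluding branches at infinity is an idea we borrow from celestial mechanics (Hampton and Moeckel 2006).

## 2 Main results

Call patch $i$ *enriched* if $m_i>0$. A *gap* is the stretch between two consecutive enriched patches, both included. Its length is the distance between them.

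**Theorem 1** (Location of resources) *Let $N$, $m$ and $\delta$ be arbitrary. For every maximizer, patch $i$ is enriched if and only if $u_i$ is strictly larger than the population in each adjacent patch, and in that case $m_i>u_i$. In particular, no two enriched patches are adjacent. Moreover, $U<3m$.*

**Remark 1** Since $m_i>u_i$ on enriched patches, the resource in a patch cannot tend to zero along a convergent sequence of maximizers with fixed $N,m$ and $\delta\to\delta_*>0$, unless it is eventually zero. So the enriched set can change with $\delta$ only through a jump of the maximizer. Nagahara et al. (2021, Remark 2) raised the possibility of such a jump for $N=4$.

A *cell* of length $\ell=\ell(c)\ge1$ is a positive vector $c=(u_0,\dots,u_\ell)$ with $u_1\le u_0$, $u_{\ell-1}\le u_\ell$ and

$$u_{j-1}+u_{j+1}=2u_j+u_j^2,\qquad 1\le j\le \ell-1. \tag{2.1}$$

Its entries are explicit polynomials in $u_0,u_1$. Its population, resource and resource density are

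$$U(c)=\sum_{j=0}^{\ell-1}\frac{u_j+u_{j+1}}2,\qquad M(c)=\frac{u_0+u_\ell}2+2-\frac{u_1}{u_0}-\frac{u_{\ell-1}}{u_\ell},\qquad \rho(c)=\frac{M(c)}{\ell}.$$

Repeated reflection at the ends extends $c$ to a $2\ell$-periodic sequence. Multiplied by $\delta$, this sequence solves (1.1) with resources only at the multiples of $\ell$. Their amounts alternate between

$$\delta(u_0+2-2u_1/u_0)\quad\text{and}\quad \delta(u_\ell+2-2u_{\ell-1}/u_\ell),$$

which may be equal. We call this distribution a *crystal of spacing $\ell$*.

Let $\Phi$ be the least concave function on $(0,\infty)$ such that $\Phi(\rho(c))\ge U(c)/\ell(c)$ for all cells. From now on we write

$$\rho:=\frac{m}{N\delta}.$$

**Theorem 2** (Maximal population) *For every $\rho>0$ there is $C=C(\rho)$ such that, on every chain and ring,*

$$\delta\,\bigl(N\Phi(\rho)-C\bigr)\le \max U\le \delta N\Phi(\rho).$$

*The lower bound holds for a distribution which, outside at most $C$ patches, consists of at most two stretches of crystal. Moreover, $\Phi(\rho)/\rho\to3$ as $\rho\to0$, so the constant $3$ in Theorem 1 is sharp.*

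The next two results describe all maximizers.

**Theorem 3** (Finitely many building blocks) *For every $\rho>0$ there is a finite set $\mathcal C(\rho)$ of cells with the following property. Given $\eta>0$, there is $C=C(\rho,\eta)$ such that, for every $N$ and every maximizer, all but at most $C$ patches lie in gaps on which $u/\delta$ is entrywise within $\eta$ of a member of $\mathcal C(\rho)$ of the same length. The lengths of these cells satisfy $\ell\ge3$ and*

$$c_0\le \ell\,\min\{1,\rho^{3/4}\}\le 1/c_0,$$

*where $c_0>0$ is an absolute constant.*

**Theorem 4** (Equal spacing) *There are numbers*

$$\infty=\beta_1>\alpha_1\ge\beta_2>\alpha_2\ge\cdots\to0$$

*and integers $\ell_n\ge3$, with $\ell_1=3$ and $\ell_n\to\infty$, such that the following hold.*

(i) *Let $\alpha_n<\rho<\beta_n$. For every $N$ and every maximizer, all but at most $C(\rho)$ patches lie in gaps of length exactly $\ell_n$. On a ring with $2\ell_n\mid N$, we have $\max U=\delta N\Phi(\rho)$, and every maximizer is a crystal of spacing $\ell_n$.*

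(ii) *On $[\beta_{n+1},\alpha_n]$ the function $\Phi$ is affine, and the two crystals in Theorem 2 can be taken with spacings $\ell_n$ and $\ell_{n+1}$.*

Biologically, enriching every third patch is the first of infinitely many rules of the same kind. As dispersal strengthens, the best spacing in a long habitat grows like $\delta^{3/4}$. Between two consecutive regimes, dividing the habitat between the two patterns is optimal up to a loss that does not grow with $N$.

Section 3 contains preliminaries, and Sects. 4 and 5 prove Theorems 1 and 2. Section 6 studies the optimality system at infinity, and Sect. 7 proves Theorems 3 and 4. Open questions are collected in Sect. 8. One estimate is postponed to the Appendix.

## 3 Preliminaries

Dividing $u$ and the $m_i$ by $\delta$, we assume $\delta=1$. A positive vector $u$ is the equilibrium for the resources $m_i(u)=u_i-\Delta u_i/u_i$. Call $u$ *admissible* if these are nonnegative, that is, if $\Delta u\le u^2$. We also use the word maximizer for the equilibrium of a maximizer.

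Put $\varphi(a,b)=a/b+b/a-2$. The total resource of $u$ is

$$M(u)=U(u)-E(u),\qquad E(u):=\sum_{\text{edges }\{i,j\}}\varphi(u_i,u_j). \tag{3.1}$$

This is identity (3.5) of Nagahara et al. (2021). Note that $E(tu)=E(u)$ for $t>0$.

**Lemma 1** *If $u$ is a maximizer, no admissible $v$ on the same habitat has $E(v)\ge E(u)$ and $U(v)<U(u)$.*

*Proof* Otherwise choose $t>1$ with $M(tv)=M(u)$. Then $w=tv$ is a maximizer by (3.1), and all $m_i(w)$ are positive. So $w$ is a local maximum of $E$ on a level set of $M$.

Since $w\cdot\nabla M=U(w)>0$ and $w\cdot\nabla E=0$, the Lagrange multiplier rule gives $\nabla E(w)=0$. But $\partial E/\partial w_i>0$ at a largest entry with a smaller neighbour. Hence $w$ is constant and $E(w)=0$. This is not maximal, since nonconstant resources give $E>0$. □

Call a positive solution of (2.1) a *free arc*. Any positive end values determine a unique free arc of a given length, namely the minimizer of $\sum(u_{j+1}-u_j)^2/2+\sum|u_j|^3/3$. It depends smoothly and monotonically on them. By the maximum principle, it lies below every positive solution of $\Delta u\le u^2$ whose end values are at least as large.

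Dividing (2.1) by $u_j$ and summing gives, for a free arc on $[a,b]$,

$$\sum_{j=a}^{b-1}\varphi(u_j,u_{j+1})=\sum_{a<j<b}u_j+\frac{u_{a+1}}{u_a}+\frac{u_{b-1}}{u_b}-2. \tag{3.2}$$

In particular $M(c)=U(c)-E(c)$ for cells, where $E(c)$ is the sum of $\varphi$ over the edges of $c$.

**Lemma 2** *On each edge of a cell, $\varphi(u_j,u_{j+1})<(u_j+u_{j+1})/3$. Moreover,*

$$E(c)<\tfrac23U(c),\qquad E(c)\le 6+4\sqrt{U(c)}.$$

*Proof* The case $\ell=1$ is trivial, so let $\ell\ge2$. We use a discrete substitute for the first integral of $u''=u^2$ (compare Bai et al. 2016):

$$K_j:=\tfrac13u_ju_{j+1}(u_j+u_{j+1})-(u_{j+1}-u_j)^2.$$

The first assertion says that $K_j>0$. The cell is convex and attains its minimum $b$ at an interior site. An adjacent entry equals $b+d$ with $0\le d\le b^2$. On that edge, and at every interior site, we have respectively

$$K=\tfrac23b^3+\tfrac13bd^2+d(b^2-d),\qquad K_j-K_{j-1}=\tfrac13u_j^3(u_{j+1}-u_{j-1}). \tag{3.3}$$

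So $K$ is positive next to the minimum and increases away from it. Summation gives $E<\frac23U$.

By (3.2), $E\le\sum_{0<j<\ell}u_j$. Summing (2.1) gives $\sum_{0<j<\ell}u_j^2\le u_0+u_\ell\le2U$. This settles $\ell=2$, and for $\ell\ge3$ it gives $u_1+u_{\ell-1}\le2\sqrt U$. Finally, (3.2) on $[1,\ell-1]$ and the edge inequality give $\sum_{1<j<\ell-1}u_j\le6+u_1+u_{\ell-1}$. □

## 4 Location of the resources: Proof of Theorem 1

**Lemma 3** *Let $(u_0,\dots,u_\ell)$ be positive, first nonincreasing and then nondecreasing, with $u_1\le u_0$ and $u_{\ell-1}\le u_\ell$. Suppose that $\Delta u\le u^2$ at interior sites. Then the free arc $v$ with the same end values satisfies $v\le u$ and $E(v)\ge E(u)$.*

*Proof* The inequality $v\le u$ is the comparison principle. Let $b=v_{j_*}=\min v$. Let $Z_k(y)$ be the value at site $1$ of the free arc on $[0,k]$ with end values $y$ and $b$, and put $\Gamma=\max_{1\le k\le\ell}Z_k$.

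By comparison, $Z_k(y)\le Z_k(ty)\le tZ_k(y)$ for $t\ge1$. So $\Gamma(y)$ is nondecreasing and $\Gamma(y)/y$ is nonincreasing.

Extended to the right by the constant $u_\ell$, the sequence $u$ still satisfies $\Delta u\le u^2$ and $u\ge b$. Also $v_{i+1}=Z_{j_*-i}(v_i)$ for $i<j_*$. Therefore

$$u_{i+1}\ge\Gamma(u_i)\quad(i<\ell),\qquad v_{i+1}\le\Gamma(v_i)\quad(i<j_*).$$

Choose any edges $i_1<\dots<i_s$ in the nonincreasing part of $u$. Define $y_0=u_0$ and $y_r=y_{r-1}u_{i_r+1}/u_{i_r}$. Then $y_{r-1}\ge u_{i_r}$, so

$$\frac{y_r}{y_{r-1}}\ge\frac{\Gamma(u_{i_r})}{u_{i_r}}\ge\frac{\Gamma(y_{r-1})}{y_{r-1}}.$$

By induction, $y_r\ge v_r$ for $r\le j_*$. In all cases $y_r\ge u_{i_r+1}\ge b$. Hence

$$\sum_{r=1}^s\log\frac{u_{i_r}}{u_{i_r+1}}\le\sum_{i<\min\{s,j_*\}}\log\frac{v_i}{v_{i+1}}.$$

Thus, after padding with zeros, the sum of the $s$ largest logarithmic drops of $u$ is at most the corresponding sum for $v$, for every $s$. The Tomić–Weyl inequality (see Marshall et al. 2011) states that the sums of any convex nondecreasing function over two such lists are ordered in the same way. Apply it to $2\cosh t-2$ on $[0,\infty)$. Then repeat the argument from the right end and add the two results. □

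*Proof of Theorem 1* We regard a vector on a chain as a symmetric vector on a ring of $2N$ patches. This doubles $U$, $E$ and $M$. Call $i$ a *peak* of the maximizer $u$ if $u_i\ge u_{i\pm1}$.

Between consecutive peaks, $u$ satisfies the hypotheses of Lemma 3. Replace each such piece by the free arc. The resulting vector $v$ keeps the symmetry of $u$, and is admissible because $\Delta v\le0$ at the peaks. Lemmas 1 and 3 force $v=u$.

So $u$ is a concatenation of cells. Resources vanish off the peaks, and $m_i\ge u_i$ at the peaks. Lemma 2 gives $E<\frac23U$, that is, $U<3m$.

It remains to show that peaks are strict in the original habitat. If a peak had $u_i=\min u$, then lowering $u_i$ slightly would contradict Lemma 1.

Suppose that a peak with $u_i>\min u$ has a neighbour of equal population. Duplicate a patch where $u$ is minimal, and delete patch $i$. Neither operation increases $\Delta u$ at any patch or changes $E$. The number of patches is preserved and $U$ decreases, again contradicting Lemma 1. So $\Delta u_i<0$ and $m_i>u_i$ at each peak. □

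## 5 The cell problem: Proof of Theorem 2

For $0<\kappa<2/3$ define

$$G(c)=E(c)-\kappa U(c)=(1-\kappa)U(c)-M(c),\qquad h(\kappa)=\sup_c\frac{G(c)}{\ell(c)}.$$

Here $1/(1-\kappa)$ plays the role of a price of resources. The *deficit* of a cell is $D(c)=h\ell(c)-G(c)\ge0$, and $c$ is *optimal* if $D(c)=0$.

Since maximizers are concatenations of cells, every admissible vector satisfies

$$(1-\kappa)U(u)-M(u)\le Nh(\kappa). \tag{5.1}$$

By Lemma 2,

$$G(c)\le6+4\sqrt{U(c)}-\kappa U(c)\le 6+4/\kappa. \tag{5.2}$$

So $h$ is finite, convex and nonincreasing. It is positive by Lemma 7 in the Appendix. The cell $c_b=(b+b^2,b,b,b+b^2)$ has $E=2b^2/(1+b)$ and $U=3b+b^2$. Taking $b=1/\kappa$ gives

$$3h(\kappa)\ge1/\kappa-5. \tag{5.3}$$

**Lemma 4**

(i) *For $\kappa$ in a compact subset of $(0,2/3)$, the pairs $(\kappa,c)$ with $D(c)\le h/2$ have bounded length and form a compact set. In particular, optimal cells exist.*

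(ii) *An optimal cell has $\ell\ge3$, and there are $p_0,\dots,p_\ell>0$ such that*

$$\begin{gathered}(2+2u_j)p_j-p_{j-1}-p_{j+1}=1-\kappa\qquad(0<j<\ell),\\ p_0=\frac1{u_0},\quad p_1=\frac\kappa2+\frac{u_1}{u_0^2},\quad p_\ell=\frac1{u_\ell},\quad p_{\ell-1}=\frac\kappa2+\frac{u_{\ell-1}}{u_\ell^2}.\end{gathered} \tag{5.4}$$

(iii) *If $c,c'$ are optimal at $\kappa<\kappa'$, then $\rho(c)>\rho(c')$. The densities of optimal cells tend to $\infty$ as $\kappa\to0$, and to $0$ as $\kappa\to2/3$.*

*Proof* (i) Here $G\ge h\ell/2$, so $\ell\ge2$, and (5.2) bounds both $\ell$ and $U$. Also $U\ge G\ge h/2$, and $u_{j\pm1}\le u_j(2+u_j)$ at interior sites. Hence the entries are bounded away from zero.

(ii) A cell of length $2$ with middle entry $b$ has $U=2b+b^2/2$. By (3.2) and convexity of $1/x$, it has $E\le b^2/(1+b)$. So $G\le G(c_b)/2\le3h/2<2h$, and it is not optimal.

The crystal of an optimal cell gives equality in (5.1) on a ring of $2\ell$ patches, so it is a maximizer. Theorem 1 yields $u_1<u_0$ and $u_{\ell-1}<u_\ell$. The cell is therefore a critical point of $G$ among free arcs. Equations (5.4) are the Lagrange equations, with multipliers $p_1,\dots,p_{\ell-1}$ for (2.1). Positivity follows from the maximum principle.

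(iii) Optimal cells maximize $U(c)/\ell(c)-\rho(c)/(1-\kappa)$. Comparing $c$ and $c'$ at both prices gives $\rho(c)\ge\rho(c')$. In case of equality, $c$ is optimal at both prices, and so is a critical point of $U$. This is impossible, since the derivative of $U$ in an end value is at least $1/2$.

The limits follow from $\rho(c)\ge E(c)/(2\ell)\ge h/2$ with (5.3), and from Lemma 7. □

*Proof of Theorem 2* Let $\kappa$ be the supremum of the parameters at which some optimal cell has density at least $\rho$. By Lemma 4, $0<\kappa<2/3$, and there are optimal cells $c_\pm$ at $\kappa$ and $\theta\in[0,1]$ with

$$\rho=\theta\rho(c_+)+(1-\theta)\rho(c_-).$$

The affine function $r\mapsto(r+h)/(1-\kappa)$ lies above all the points $(\rho(c),U(c)/\ell(c))$ and passes through those of $c_\pm$. Hence

$$\Phi(\rho)=\frac{\rho+h(\kappa)}{1-\kappa}. \tag{5.5}$$

The upper bound is now (5.1). Also $1/(1-\kappa)\le\Phi(\rho)/\rho\le3$, and $\kappa\to2/3$ as $\rho\to0$. This gives the stated limit.

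For the lower bound, fix $a\in(0,\rho/2]$ smaller than the end values of $c_\pm$, and let $B$ be a large constant. Take as many full periods of the two crystals as fit into lengths $\theta(N-B)$ and $(1-\theta)(N-B)$. Join both ends of each stretch to the level $a$ by fixed linear ramps of slope at most $a^2$. Put $u=a$ on the remaining patches.

This vector is admissible. With $C_1$ independent of $B$ and $N$, its resource satisfies

$$M(u)\le\rho(N-B)+aB+C_1.$$

Fix $B$ so large that the ramps fit and $M(u)\le\rho N$. Then

$$M(u)=\rho N+O(1),\qquad (1-\kappa)U(u)-M(u)=Nh+O(1).$$

So $U(u)=N\Phi(\rho)+O(1)$ by (5.5). Adding the unused resource to one patch does not decrease $U$. The finitely many small values of $N$ are absorbed into $C$. □

## 6 Asymptotic expansion of critical cells

### 6.1 Behaviour at a pole

A *critical cell* over a field containing $\mathbb C$ is a solution $(\kappa,u,p)$ of (2.1) and (5.4) with $u_0u_\ell\ne0$. Write

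$$x=u_0,\quad y=u_1,\quad \bar x=u_\ell,\quad \bar y=u_{\ell-1},\quad v_j=1+u_j.$$

Then

$$v_{j-1}+v_{j+1}=v_j^2+1,\qquad 2v_jp_j=p_{j-1}+p_{j+1}+1-\kappa, \tag{6.1}$$

$$G=(1-\kappa)\sum_{0<j<\ell}u_j-\frac\kappa2(x+\bar x)+\frac yx+\frac{\bar y}{\bar x}-2. \tag{6.2}$$

In this subsection we work over the field of complex Puiseux series in $t$, with absolute value $|f|=2^{-\operatorname{ord}f}$. Thus $|f+g|\le\max\{|f|,|g|\}$, and nonzero constants have absolute value $1$. We write $f=O(g)$ for $|f|\le|g|$, $f=o(g)$ for $|f|<|g|$, and $f\sim g$ for $f-g=o(g)$.

A *root chain* is a sequence with $\tau_1=1/\kappa$ and $\tau_j^2=\tau_{j-1}$.

**Lemma 5** *Consider a critical cell with $\ell\ge3$ and $\max_j|u_j|>1$. Then $|\kappa|<1$, and one of the following holds, with suitable root chains $\tau,\bar\tau$.*

(a) *$\ell=4$ and $G=O(1)$.*

(b) *$\kappa G\sim1$. If in addition $\ell=2n\ge6$ and $|v_n|\ge1$, then*

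$$G=\frac1\kappa+\sum_{j=2}^{n-1}(\tau_j+\bar\tau_j)+\omega+O(1),\qquad \omega^2=\tau_{n-1}+\bar\tau_{n-1}.$$

(c) *$G=\frac1{2\kappa}+\sum_{j=2}^{i}\tau_j+O(1)$, where $i=\ell-1$ or $i=\ell-4\ge1$.*

(d) *$G=\frac1{2\kappa}+\sum_{j=2}^{i-1}\tau_j+2\tau_i+o(\tau_i)$, where $2\le i\le\ell-5$.*

*Proof* **Step 1: the shape of $v$.** No two consecutive $v_j$ are $O(1)$, since otherwise all of them would be. Let $|v_k|$ be minimal. For an interior site $j\ne k$, let $j'$ be its neighbour farther from $k$. Induction in (6.1) gives

$$|v_j|>1,\qquad v_{j'}=v_j^2+O(v_j). \tag{6.3}$$

We claim that $k$ can be chosen interior. Otherwise, after reflection, $k=\ell$, $|\bar x|<|\bar y|$, and all interior sites have $|v_j|\ge|\bar y|>1$. Let $p^*$ be the largest interior $|p_j|$. By (6.1),

$$p^*\le\frac{\max\{1,|\kappa|,1/|\bar x|\}}{|\bar y|}<\max\{|\kappa|,|\bar y/\bar x^2|\}.$$

The formula for $p_{\ell-1}$ then forces $|\kappa|=|\bar y/\bar x^2|>1/|\bar y|$. Since $|y/x^2|=|y|^{-3}$, the formula for $p_1$ gives $|p_1|=|\kappa|>p^*$, a contradiction.

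After reflection we may thus assume $|v_1|\ge|v_{\ell-1}|$ and $2\le k\le\ell-1$. Then $|y|,|x|,|\bar x|>1$ and $x\sim y^2$. By (6.1), $|v_j|\le|y|^{1/2}$ for $2\le j\le\ell-2$. Hence (6.2) gives

$$\kappa G\sim1\qquad\text{if }\ \kappa y\sim1,\quad \kappa\bar y\sim1,\quad \bar x\sim\bar y^2. \tag{6.4}$$

We also record an expansion. Suppose that $\kappa y=1+O(y^{-1/2})$, and that $v_{j-1}=v_j^2+O(v_j)$ for $1\le j\le i$. Then

$$(1-\kappa)y-\frac{\kappa x}2=\frac1{2\kappa}+O(1),\qquad v_j=\tau_j+O(1)\quad(2\le j\le i). \tag{6.5}$$

The first formula follows from $y-\kappa y^2/2=1/(2\kappa)-\kappa(y-1/\kappa)^2/2$. For the second, induction gives $v_j^2=\tau_{j-1}+O(v_j)$, and we choose the square root $\tau_j\sim v_j$.

**Step 2: the multipliers when $|v_k|\ge1$.** Put $Q=\max\{1,|\kappa|\}$ and $A=\max_{0<j<\ell}|v_jp_j|$. Suppose $A>Q$. By (6.1), each site attaining $A$ has a neighbour with $|p|\ge A$. That neighbour can only be $k$, which then also attains $A$. Applying this at $k$ is absurd, so $A\le Q$.

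The formula for $p_1$ now gives $|\kappa|\le Q/|y|$. Thus $Q=1$, $\kappa=O(1/y)$ and $p_j=O(1/v_j)$. Equation (5.4) at site $1$ reads $p_2=\kappa(y+2)-1+O(y^{-2})$. Therefore

$$\kappa y=1+O(1/v_2). \tag{6.6}$$

The mirror image of (6.6) holds whenever $\bar x\sim\bar y^2$.

**Step 3: the case $|v_k|>1$.** Now $\kappa y\sim1$, and $p_j\sim1/(2v_j)$ at interior sites by (6.1).

If $k\le\ell-2$, then $\bar x\sim\bar y^2$, and (6.4) applies. The same holds if $k=\ell-1$ and $|\bar y|=|y|$.

Otherwise $k=\ell-1$ and $|\bar y|<|y|$. Then

$$\bar y/\bar x^2=p_{\ell-1}-\kappa/2\sim1/(2\bar y),$$

so $|\bar x|=|\bar y|$ and $v_{\ell-2}=v_{\ell-1}^2+O(v_{\ell-1})$. In particular $|v_2|=|y|^{1/2}$. Now (6.6), (6.5) and (6.2) give (c) with $i=\ell-1$.

**Step 4: the case $|v_k|\le1$.** Here $v_{k+1}=-v_{k-1}+O(1)$.

Suppose first that $k=\ell-1$. Then $p_k=\kappa/2+o(1)$. The argument of Step 2, applied to the sites $1,\dots,k-1$, gives $|v_jp_j|\le Q$ there, and then $|\kappa|<1$. So $p_{k-1},p_k,p_{k+1}$ are all $o(1)$, contradicting (6.1) at $k$.

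Hence $k\le\ell-2$. By (6.3), $v_{k+s}\sim v_{k-s}$ for $s\ge2$ whenever both are defined. Our orientation therefore gives $\ell\le2k$.

Define $z$ by $z_k=0$, $z_{k-1}=1$ and $z_{j-1}+z_{j+1}=2v_jz_j$, so that $z_{k+1}=-1$. For interior $j\ne k$ we have $z_{j'}=2v_jz_j+O(z_j)$. Consequently $|z_j|=|v_j/v_{k-1}|$ for all $j\ne k$. Multiplying (5.4) by $z_j$ and summing by parts gives

$$(1-\kappa)\sum_{0<j<\ell}z_j=\frac\kappa2(z_0+z_\ell)+O(z_1/y^2)+O(z_{\ell-1}/\bar y^2). \tag{6.7}$$

There are three possibilities.

*First, $\ell=2k=4$.* The left side of (6.7) vanishes and $z_0+z_4\sim4y$, so $\kappa=O(y^{-3})$. Since $u_1+u_2+u_3=O(1)$, we obtain (a).

*Second, $\ell=2k\ge6$.* Then $\bar y\sim y$ and $z_{\ell-1}\sim z_1$. Equation (6.7) gives $\kappa y\sim1$, and (6.4) applies.

*Third, $\ell<2k$.* Then $k\ge3$, $z_\ell=O(z_1)$, and $z_j=O(z_1y^{-1/2})$ for $2\le j<\ell$. Equation (6.7) gives $\kappa y=1+O(y^{-1/2})$. So (6.5) holds up to site $k-1$. As $\kappa\bar x=O(1)$,

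$$G=\frac1{2\kappa}+\sum_{j=2}^{\ell-1}v_j+O(1).$$

If $k=\ell-2$, the last three terms of the sum add up to $O(1)$. This gives (c) with $i=\ell-4$. If $k\le\ell-3$, put $i=2k-\ell+1$. Then $v_{\ell-1}\sim\tau_i$, while $v_j=o(\tau_i)$ for $i<j<\ell-1$. This gives (d).

**Step 5: the expansion in (b).** Let $\kappa G\sim1$, $\ell=2n\ge6$ and $|v_n|\ge1$. In the cases above that lead to (6.4), we then have $2\le k\le\ell-2$ and $|y|=|\bar y|$. That is,

$$|v_{k-1}|^{2^{k-2}}=|v_{k+1}|^{2^{\ell-k-2}}.$$

By (6.1), each of $|v_{k\pm1}|$ is at most the square of the other. So $|2k-\ell|\le1$, and $k=n$.

Thus (6.6) holds at both ends, and (6.5) holds with $i=n-1$ at both ends. Finally, $v_n^2=\tau_{n-1}+\bar\tau_{n-1}+O(1)$. The sum $\tau_{n-1}+\bar\tau_{n-1}$ is a constant multiple of $\tau_{n-1}$, possibly zero. Hence $v_n=\omega+O(1)$ for a suitable square root $\omega$. □

### 6.2 Finiteness and separation of lengths

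**Proposition 1**

(i) *For each $\kappa\in(0,2/3)$ there are finitely many optimal cells.*

(ii) *Two different lengths $\ell,\ell'$ are simultaneously optimal for only finitely many $\kappa$.*

*Proof* (i) Fix $\ell\ge3$ and $\kappa\in\mathbb C\setminus\{0\}$. The complex critical cells form an affine variety, on which $u$ determines $p$. If it were infinite, it would contain an irreducible curve on which some $u_j$ is nonconstant.

That function has a pole on the smooth projective model of the curve. Expanding there gives a critical cell as in Lemma 5 with $|\kappa|=1$, which is impossible. So the variety is finite. Optimal lengths are bounded by Lemma 4, and (i) follows.

(ii) Suppose not, with $3\le\ell<\ell'$. Consider pairs of complex critical cells of these lengths, with a common $\kappa\ne0$ and

$$G/\ell=G'/\ell'.$$

Primes refer to the longer cell. This variety has finite fibres over $\kappa$ by the proof of (i). So it contains an irreducible curve passing through optimal pairs for infinitely many $\kappa$.

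Along this curve, criticality gives $dG=-U\,d\kappa$ and $dG'=-U'\,d\kappa$. Hence $U/\ell=U'/\ell'$. It also gives $dM=(1-\kappa)\,dU$, so $U$ is nonconstant by Lemma 4(iii).

At a pole of $U$, Lemma 5 applies to both cells. If one is of type (a), then so is the other, and $\ell=\ell'=4$. Otherwise $\kappa G$ and $\kappa G'$ have leading terms in $\{1/2,1\}$. It follows that $\ell'=2\ell$. At every pole of $U$, the longer cell is of type (b) and the shorter is of type (c) or (d).

We choose a pole of $U$ at which the middle entry of the longer cell satisfies $|v'_\ell|\ge1$. If $v'_\ell$ is constant on the curve, it is a positive number and any pole will do. Otherwise take a pole of $v'_\ell$. There $\kappa$ vanishes and $G'$ has a pole, by Lemma 5. So $U'=-dG'/d\kappa$ and $U$ have poles too.

At this point expand $G'=2G$ in fractional powers of $\kappa$. Say that the power $\kappa^{-2^{1-j}}$ has *level* $j$. Each $\tau_j$ is a root of unity times this power. By (b), the last unbounded term of $G'$ has level $\ell$ if $\omega\ne0$. If $\omega=0$, the terms of level $\ell-1$ cancel and $\bar\tau_{\ell-2}=\tau_{\ell-2}$, so the last unbounded term has level $\ell-2$.

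In case (c), the last unbounded term of $2G$ has level $\ell-1$ or $\ell-4$. In case (d), the coefficient of level $i$ in $2G$ has complex modulus $4$, whereas in $G'$ its modulus is at most $2$. Both cases contradict $G'=2G$. □

## 7 Proofs of Theorems 3 and 4

*Proof of Theorem 3* Take $\kappa$ as in (5.5), and let $\mathcal C(\rho)$ be the set of optimal cells at $\kappa$. It is finite by Proposition 1.

Cut a maximizer on a ring into cells. By Theorem 2,

$$\sum_cD(c)=(1-\kappa)\bigl(N\Phi(\rho)-U\bigr)\le C. \tag{7.1}$$

For a chain, the same holds on the doubled ring with an extra factor $2$.

By Lemma 4(i), there is $d>0$ such that every cell with $D<d$ is within $\eta$ of an optimal cell of the same length. By (7.1), the number of other cells is bounded independently of $N$. For a chain we also discard the two cells that cross the reflection points. Every discarded cell has bounded length, because $h\ell\le D+6+4/\kappa$ by (5.2). This proves the first assertion.

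For $\varepsilon=2/3-\kappa$ small, Lemma 7 gives $\ell\asymp\varepsilon^{-3/2}$ and $\rho\asymp\varepsilon^2$. For the remaining $\kappa$, the density $\rho$ is bounded below, and $\ell$ is bounded by (5.2), (5.3) and the positivity of $h$. This proves the length estimate. □

**Lemma 6** *Two optimal cells at the same $\kappa$, with the same length and the same $u_0$, coincide.*

*Proof* Denote them by $u,u'$ and suppose $u_1'>u_1$. The differences $a=u'-u$ and $\pi=p'-p$ vanish at site $0$ and are positive at site $1$, by (5.4). They satisfy

$$\Delta a=(u+u')a,\qquad \Delta\pi=2u'\pi+2pa.$$

Since $p>0$, both are increasing. But $\pi_\ell=1/u'_\ell-1/u_\ell<0$, a contradiction. □

*Proof of Theorem 4* On each interval $(0,\kappa']$ with $\kappa'<2/3$, optimal lengths are bounded. By the Tarski–Seidenberg theorem (Bochnak et al. 1998), $h$ and the set of optimal pairs $(\kappa,c)$ are semialgebraic there. So $h$ is differentiable off a finite set. Also, the set of $\kappa$ at which a given length is optimal is a finite union of points and intervals.

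Proposition 1(ii) now gives a sequence $0=\kappa_0<\kappa_1<\cdots\to2/3$ such that, on $(\kappa_{n-1},\kappa_n)$, $h$ is differentiable and all optimal cells have one length $\ell_n$. On this interval every optimal cell has $U/\ell=-dh/d\kappa$. Its density is therefore

$$-(1-\kappa)\frac{dh}{d\kappa}-h.$$

This function is continuous by convexity of $h$, and strictly decreasing by Lemma 4(iii). Let $(\alpha_n,\beta_n)$ be its range. Lemma 4(iii) gives the ordering and the limits of these intervals, and Lemma 7 gives $\ell_n\to\infty$.

To find $\ell_1$, note that $u_j^2\le2\max\{u_1,u_{\ell-1}\}$ for $2\le j\le\ell-2$. For bounded $\ell\ge3$, the proof of Lemma 2 then gives $E\le2\sqrt U+O(U^{1/4})$. So $G\le(1+o(1))/\kappa$ as $\kappa\to0$, and (5.3) forces $\ell_1=3$.

(i) All members of $\mathcal C(\rho)$ have length $\ell_n$ and density $\rho$. The first assertion thus follows from Theorem 3.

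On a ring with $2\ell_n\mid N$, the crystal of any such cell has resource $N\rho$ and population $N\Phi(\rho)$. By (7.1), every cell of every maximizer is then optimal. Adjacent cells share an end value, so by Lemma 6 they are mirror images. Hence the maximizer is a crystal.

(ii) Let $\kappa$ tend to $\kappa_n$ from either side. Lemma 4(i) gives optimal cells at $\kappa_n$ with lengths $\ell_n,\ell_{n+1}$ and densities $\alpha_n,\beta_{n+1}$. Use them as $c_\pm$ in the proof of Theorem 2. Formula (5.5) shows that $\Phi$ is affine between these densities. □

## 8 Discussions

At every diffusion rate, the optimization over $N$ resource values reduces, up to an error bounded in $N$, to a problem with one integer and two real parameters. Regular spacing of optimal resources is therefore not confined to slow dispersal. It holds on infinitely many intervals of diffusion rates, and a pair of regular patterns is nearly optimal at all remaining rates.

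Several finer questions are not settled here. We expect optimal cells to be symmetric, so that the two alternating amounts in a crystal are equal. We also expect the spacings $3,4,5,\dots$ to occur in this order, with coexistence intervals of positive length between them. Inside a coexistence interval, Theorem 3 restricts the blocks of an exact maximizer but does not determine their order. Finally, our bounds on the number of defects depend on $\rho$ and do not locate the defects in a given finite chain.

## A Appendix

We write $f\lesssim g$ if $f\le Cg$ with an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. The proof below uses only Sect. 3 and the definitions of $G$ and $h$.

**Lemma 7** *If $\varepsilon=2/3-\kappa>0$ is sufficiently small, then $h(\kappa)\gtrsim\varepsilon^3$. Moreover, every optimal cell has $\ell\asymp\varepsilon^{-3/2}$ and $\rho(c)\asymp\varepsilon^2$.*

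*Proof* With $k_j=K_j/(u_ju_{j+1})>0$, we have

$$G=\varepsilon U-\sum_jk_j.$$

If $\kappa\ge1/2$ and $G>0$, Lemma 2 gives $U<100$. So we only consider cells with $\ell\ge2$ and entries at most $200$. Consecutive entries are then comparable.

Split such a cell at an interior minimum into two *branches*, each of the form $b=w_0\le w_1\le\dots\le w_n=X$. Put $d_j=w_{j+1}-w_j$, so that $0\le d_0\le b^2$ and $d_j-d_{j-1}=w_j^2$.

By (3.3), $K_0\asymp b^3$ and $K_j-K_{j-1}\asymp w_{j+1}^4-w_j^4$ along a branch. Hence

$$K_j\asymp b^3+w_j^4,\qquad k_j\asymp w_j^2+b^3/w_j^2. \tag{A.1}$$

Let $U_w$ be the branch's contribution to $U$, and let $\sigma=d_{n-1}/X$. Lemma 2 gives $\sigma^2\le\varphi(w_{n-1},X)\le X$. Together with (3.2), it also gives $U_w\le\frac23U_w+\sigma+X$. Therefore

$$U_w\le3(\sigma+X)\lesssim\sqrt X,\qquad \sum_{j<n}k_j\gtrsim d_{n-1}+X^2\gtrsim XU_w\gtrsim U_w^3. \tag{A.2}$$

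*Lower bound for $h$.* Fix a small constant $a>0$. Take the symmetric cell with $b=(a\varepsilon)^3$ and $d_0=b^2/2$, stopped at the first entry $X\ge a\varepsilon$. Then $X\asymp a\varepsilon$.

By (A.1) and the definition of $K_j$, there is an absolute constant $A$ such that $d_j\asymp w_j^{3/2}$ whenever $w_j\ge Ab$. At these indices $w_j^{-1/2}-w_{j+1}^{-1/2}\gtrsim1$, so there are $O(b^{-1/2})$ of them. Since $d_j\ge jb^2$, there are also only $O(b^{-1/2})$ indices with $w_j<Ab$. Thus $n\lesssim b^{-1/2}$.

Moreover, $\sum_{j<n}w_j^2=d_{n-1}+b^2/2\asymp X^{3/2}$. It follows that

$$U_w\gtrsim\sqrt X,\qquad \sum_{j<n}k_j\lesssim X^{3/2}+nb\lesssim X^{3/2}.$$

For $a$ small enough we get $G\gtrsim\varepsilon^{3/2}$ and $\ell\lesssim\varepsilon^{-3/2}$. Hence $h\gtrsim\varepsilon^3$.

*Optimal cells.* Since $G>0$, (A.2) gives $U^3\lesssim\varepsilon U$. So

$$U\lesssim\varepsilon^{1/2},\qquad h\ell+\sum_jk_j=\varepsilon U\lesssim\varepsilon^{3/2}.$$

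In particular $\ell\lesssim\varepsilon^{-3/2}$.

Some entry exceeds $2b$. Otherwise (A.1) would give $\sum k_j\gtrsim U$, contradicting $G>0$. On a branch containing such an entry, let $J$ be the first index with $w_J>2b$. Then $b<w_J-b\le4b^2J^2$, so $J\ge1/(2\sqrt b)$.

By (A.1), these $J$ edges contribute at least a constant times $\sqrt b$ to $\sum k_j$. Hence $\sqrt b\lesssim\varepsilon^{3/2}$ and $\ell\ge J\gtrsim\varepsilon^{-3/2}$. Finally, $U\ge h\ell/\varepsilon\gtrsim\varepsilon^{1/2}$ and $U/3<M\le U$, so $\rho(c)\asymp\varepsilon^2$. □
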